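\documentclass[10pt,a4paper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{Gaussian Compressed Sensing with 1D Total Variation:\\ Two-Sided Error Bounds for Every Signal and an\\ Exact Asymptotic Law for Functions of Bounded Variation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.}
We determine how accurately total variation minimization in one dimension reconstructs a fixed signal $x\in\R^n$ from $m$ noiseless Gaussian measurements, without any sparsity assumption. With high probability, the root-mean-square error lies between $\frac14 e_{Cm}(x)$ and $C e_{m/C}(x)$. Here $C$ is universal, and $e_k(x)$ is a deterministic profile built from a signal-dependent tree and the widths of local extrema. If $x$ consists of $n$ samples of a fixed function $f$ of bounded variation, we also find the exact asymptotics. As $m\to\infty$ and $n/m\to\infty$, the error multiplied by $m$ converges in probability to
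\[
8\sqrt2\,\Big(\zeta\int_0^1|f'|^{2/3}\,dt\Big)^{3/2},
\]
where $f'$ is the absolutely continuous part of the derivative and $\zeta$ is the variance of Chernoff's distribution. For non-constant $f\in C^1$, this is the accuracy of the best step function with about $m/5.30$ pieces. Finally, we answer a question of Genzel, M\"arz, and Seidel on stability around separated jumps.

\medskip
\noindent\textbf{MSC classes.} 41A25, 60G15, 94A12, 94A20.

\section{Introduction}

Let $A\in\R^{m\times n}$ be a Gaussian matrix, and suppose that a signal $x\in\R^n$ is known only through $y=Ax$. When $x$ is expected to vary little between a few edges, the standard reconstruction method is \emph{total variation (TV) minimization}:
\begin{equation}\label{eq:tv}\tag{TV}
\min_{v\in\R^n}\ \TV(v):=\sum_{j=1}^{n-1}|v_{j+1}-v_j|\quad\text{subject to}\quad Av=y .
\end{equation}
Its theory has mostly been concerned with exact recovery of signals that have few jumps. Genzel, M\"arz, and Seidel \cite{GMS} showed that this question must be asked signal by signal, since discretized step functions need far fewer measurements than worst-case vectors with the same number of jumps.

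However, most discretized functions are not piecewise constant. They contain ramps, smooth parts, or fine oscillations, and exact recovery from few measurements is then out of reach. The relevant quantity is the size of the error. This leads to the question studied here:
\begin{quote}\itshape
Given an arbitrary signal $x$ and $m$ Gaussian measurements, how large is the error of \eqref{eq:tv}, and which features of $x$ determine it?
\end{quote}

\subsection{Prior Art}

Cai and Xu \cite{CX} proved that uniform recovery of all signals with $s$ jumps takes about $\sqrt{sn}$ Gaussian measurements, up to a logarithm. For a fixed signal whose constant pieces have length at least $\Delta n/(s+1)$, the condition $m\gtrsim\Delta^{-1}s\log^2 n$ suffices \cite{GMS}. Working on denoising, Guntuboyina, Lieu, Chatterjee, and Sen \cite{GLCS} bounded the squared mean width of the same descent cone by a multiple of $s\log(en/s)$ under a minimum length condition. They also showed that this condition is needed only for pieces at which the sign of the jumps changes. Zhang, Xu, Cai, and Lai \cite{ZXCL} identified the threshold for exact recovery with a denoising risk.

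For signals that are only close to having few jumps, \cite[Thm.~2.12]{GMS} gives an upper bound on the error by passing to a sparse surrogate with the same total variation, following \cite{GKM}. Its authors suspect that one of their error terms is superfluous. They also leave open whether a bound of the form $\|\hat x-x\|_2\lesssim\|(\nabla x)_{S^c}\|_1/\sqrt s$ holds at their sampling rate, where $S$ marks the $s$ largest jumps \cite[Rmk.~2.13]{GMS}. For ordinary $\ell^1$-minimization, bounds in terms of the Euclidean distance to sparse vectors go back to Wojtaszczyk \cite{Woj}, in the framework of \cite{CDD}. We borrow his idea of a quotient property.

Precise errors of convex programs with Gaussian measurements can often be expressed through implicit fixed-point equations. This has been done for proportional $m$ and $n$ \cite{TAH}, and for constrained least squares with noise, including isotonic constraints \cite{Han}. Chernoff's distribution \cite{Che} is classical in the estimation of monotone functions \cite{Gro85}, and limit laws for TV denoising are the subject of \cite{Lim}. We are not aware of earlier two-sided error bounds for \eqref{eq:tv} that cover every signal, or of an explicit limit for its error.

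\subsection{Contributions and Overview}

\begin{enumerate}[label=(\arabic*)]
\item Theorem~\ref{thm:all} bounds the noiseless error of \eqref{eq:tv} from above and below by the same deterministic profile, evaluated at indices proportional to $m$. For every fixed signal and every target accuracy, this determines the required number of measurements, up to universal factors in both quantities. No logarithmic factor is lost.
\item Theorem~\ref{thm:exact} gives the limit of $m$ times the error for every function of bounded variation, as $m\to\infty$ and $n/m\to\infty$. When the limit is positive, exactly half of the squared error is asymptotically a deterministic bias, namely that of Rudin--Osher--Fatemi denoising \cite{ROF}.
\item Corollary~\ref{cor:stable} settles both stability questions of \cite{GMS}. The suspected term can be removed. The correct factor in front of $\|(\nabla x)_{S^c}\|_1$ is $\sqrt n/m$, so the factor $1/\sqrt s$ requires $m\gtrsim\sqrt{sn}$ even for equidistant jumps.
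\end{enumerate}
The results are stated in Section~\ref{sec:results}, discussed in Section~\ref{sec:conclusion}, and proved in Section~\ref{sec:proofs}.

\subsection{Notation}

The letters $C,c$ and the symbols $\lesssim,\asymp$ refer to positive universal constants, unless a subscript indicates a dependence. Let $n\ge2$. We identify $v\in\R^n$ with the step function that equals $v_i$ on the \emph{pixel} $(\frac{i-1}n,\frac in]$. Its derivative is the measure $Dv=\sum_j(\nabla v)_j\delta_{j/n}$, where $(\nabla v)_j=v_{j+1}-v_j$.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(0,1)$, and $\|\cdot\|_I$ for the norm of $L^2(I\cap(0,1))$. Thus $\|v\|=\|v\|_2/\sqrt n$ is the root-mean-square norm. The entries of $A$ are independent $\mathcal N(0,1/n)$ variables, so that $Av\sim\mathcal N(0,\|v\|^2I_m)$. This normalization has no effect on \eqref{eq:tv}. For an interval $I$, we denote its length by $|I|$, its interior by $I^\circ$, and its concentric dilates by $2I$ and $3I$.

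\section{Main Results}\label{sec:results}

We first introduce the error profile, then state the two main theorems and explain the geometry behind them. Stability and limitations are addressed at the end of the section.

\subsection{The Error Profile of a Signal}

Two parameters enter our bounds. The first one is large when a signal has many or narrow local extrema.

\begin{definition}[Oscillation parameter]
Let $z\in\R^n$ have $s$ jumps with signs $\sigma_1,\dots,\sigma_s$, and let its constant pieces have lengths $\ell_1,\dots,\ell_{s+1}$, which sum to $1$. With $\sigma_0=\sigma_{s+1}=0$, set
\[
\kappa(z):=\Big(\sum_{i=1}^{s+1}\frac{(\sigma_i-\sigma_{i-1})^2}{\ell_i}\Big)^{1/2}.
\]
\end{definition}

A closely related quantity appears in \cite{GLCS}. The second parameter describes how the variation is spread over locations and scales. It comes from the adaptive partitions of Birman and Solomyak \cite{BS}.

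\begin{definition}[Tree parameter and error profile]
Let $\mathcal D$ be the family of dyadic intervals $(i2^{-j},(i+1)2^{-j}]\subset(0,1]$ of length at least $1/n$. The \emph{weight} of $I\in\mathcal D$ is $\sqrt{|I|}\,|Dz|(I)$. For $k\in\N$, let $\gamma_k(z)$ be the $k$-th largest weight, or $0$ if $k>\#\mathcal D$. The \emph{error profile} of $x\in\R^n$ is
\begin{equation}\label{eq:profile}
e_k(x):=\min\big\{\|x-z\|+\sqrt k\,\gamma_k(z)\ :\ z\in\R^n,\ \kappa(z)\le k\big\}.
\end{equation}
\end{definition}

The intervals whose weight exceeds a threshold form a binary tree. Hence $e_k(x)$ is small when $x$ is close to a signal that has no overly narrow extrema and is resolved by a tree with $k$ vertices.

We also need the \emph{denoising path} of $x$. Let $b_0$ be the distance from $x$ to the constant signals. For $0\le b\le b_0$, put
\[
z_b:=\operatorname{argmin}\{\TV(z):\|z-x\|\le b\}.
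\]
This minimizer is unique; see Lemma~\ref{lem:rof}.

\subsection{TV Minimization for Arbitrary Signals}

\begin{theorem}[Two-sided error bound]\label{thm:all}
There is a universal constant $C$ such that the following holds for every $x\in\R^n$ and all $m,k\in\N$, with $y=Ax$.
\begin{enumerate}[label=(\alph*)]
\item If $m\ge Ck$, then with probability at least $1-3e^{-m/32}$, every minimizer $\hat x$ of \eqref{eq:tv} satisfies $\|\hat x-x\|\le C\,e_k(x)$.
\item If $k\ge Cm$, then with probability at least $1-e^{-m/2}$, every minimizer $\hat x$ of \eqref{eq:tv} satisfies $\|\hat x-x\|\ge\frac14\,e_k(x)$.
\end{enumerate}
Both statements remain true if $e_k(x)$ is replaced by the corresponding infimum over the signals $z_b$, $0\le b\le b_0$.
\end{theorem}

Part (b) concerns the given signal and the actual output of the program. The last sentence reduces the evaluation of the profile to a one-parameter search.

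\begin{example}\label{ex}
\begin{enumerate}[label=(\arabic*)]
\item \textbf{Exact recovery.} Let $N(x)$ be the number of intervals in $\mathcal D$ that contain a jump of $x$. Then $e_k(x)=0$ if and only if $\kappa(x)\le k$ and $N(x)<k$. The threshold for exact recovery is therefore of order $1+N(x)+\kappa(x)$.
\item \textbf{Step functions on fine grids.} Let $x$ sample a fixed step function $f$ with $s\ge1$ jumps. For $k\ge k_0(f)$ and $n\ge n_0(f,k)$,
\[
c_f\,2^{-k/(2s)}\le e_k(x)\le C_f\sqrt k\,2^{-k/(2s)} .
\]
For the upper bound, take $z=x$ and note that each dyadic level has at most $s$ non-zero weights. For the lower bound, let $2^{-j_0}$ be small compared with all pieces of $f$, and put $j=j_0+\lceil k/s\rceil$. Either $\|x-z\|\ge c_f2^{-j/2}$, or $z$ has variation at least $c_f$ within distance $2^{-j}$ of each jump of $x$. In the latter case, each of the levels $j_0+1,\dots,j$ has $s$ weights of size at least $c_f2^{-j/2}/3$.

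So for small $\eps$, accuracy $\eps$ costs $\asymp s\log(1/\eps)$ measurements on all sufficiently fine grids.
\end{enumerate}
\end{example}

\subsection{The Exact Error for Discretized Functions}

Let $f\colon(0,1]\to\R$ be left-continuous and of bounded variation. Decompose its derivative on $(0,1)$ as $Df=f'\,dt+D^sf$, with $D^sf$ singular, and put
\[
J(f):=\int_0^1|f'(t)|^{2/3}\,dt .
\]
Let $(W_t)_{t\in\R}$ be a two-sided standard Brownian motion, and let $Z$ be the almost surely unique maximizer of $W_t-t^2$. The law of $Z$ is \emph{Chernoff's distribution}. Its variance is $\zeta:=\E Z^2=0.26355\ldots$, see \cite{GW}.

\begin{theorem}[Exact error law]\label{thm:exact}
Let $f$ be as above and let $x_i=f(i/n)$. Suppose that $m\to\infty$ and $n/m\to\infty$. Then any minimizers $\hat x$ of \eqref{eq:tv} with $y=Ax$ satisfy
\begin{equation}\label{eq:law}
m\,\|\hat x-x\|\ \longrightarrow\ \mathcal E(f):=8\sqrt2\,\big(\zeta J(f)\big)^{3/2}=1.5308\ldots\cdot J(f)^{3/2}
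\end{equation}
in probability. If $J(f)>0$, and $z^*$ is the point of the denoising path with $m\|z^*-x\|=\mathcal E(f)/\sqrt2$, then also $m\|\hat x-z^*\|\to\mathcal E(f)/\sqrt2$ in probability.
\end{theorem}

No smoothness, monotonicity, or separation is assumed, and $n$ may grow arbitrarily fast. The jumps of $f$ do not affect the limit, even if there are infinitely many of them.

The functional $J$ is familiar from approximation theory. For $f\in C^1[0,1]$, the $L^2$-error of the best step function with $k$ freely placed pieces is $(J(f)^{3/2}+o(1))/(\sqrt{12}\,k)$, see \cite{BH,McC}. For every non-constant such $f$, TV minimization therefore matches the best step function with $m/\varkappa$ pieces, where
\[
\varkappa=16\sqrt6\,\zeta^{3/2}=5.30\ldots
\]
This exchange rate between non-adaptive measurements and optimally placed pieces depends neither on the signal nor on the resolution.

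The second assertion of the theorem splits the error into two asymptotically orthogonal parts of equal size: the deterministic bias $z^*-x$ and the random remainder $\hat x-z^*$.

\subsection{The Geometry of Approximate Recovery}

The usual approach bounds the distance from $x$ to all feasible points $v$ with $\TV(v)\le\TV(x)$. This cannot prove Theorem~\ref{thm:all}. To see why, let $x$ be a unit spike on one interior pixel, and let $C\le m\le c\sqrt n$. The error is $O(n^{-1/2})$, since we may take $z=0$ in \eqref{eq:profile}. By Lemma~\ref{lem:quotient} below, there is with high probability a feasible point with variation at most $1$. Adding or subtracting a kernel element of variation $1$ that is constant on $m+1$ nearly equal blocks gives a feasible point with variation at most $\TV(x)=2$ at distance $\gtrsim1/m$ from $x$.

We therefore work at the lower levels $\TV(z_b)$. Suppose that some feasible point has variation at most $\TV(z_b)$. Since $z_b$ is the projection of $x$ onto this sublevel set,
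\begin{equation}\label{eq:pyth}
\|\hat x-x\|^2\ge b^2+\|\hat x-z_b\|^2 .
\end{equation}
Lower bounds on the error thus follow from the existence of good feasible points. We obtain these by \emph{moving parts of the jumps of $z_b$ to other positions}, which never increases the total variation. Moving them along the tree gives Theorem~\ref{thm:all}(b). Moving each of them to the maximizer of a Brownian motion with parabolic drift gives the constant in \eqref{eq:law}.

More precisely, let $K=\sqrt2\,\mathcal E(f)$. We show that the sublevel set has mean width at most about $\sqrt{Ka/m}$ within distance $a/m$ of $z_{b/m}$, and that it contains a feasible point whenever $b<K/2$. Put $\rho=m\|\hat x-x\|$ and $a=m\|\hat x-z_{b/m}\|$. Gordon's theorem and \eqref{eq:pyth} then give $a^2+b^2\le\rho^2\le Ka+o(1)$. As $b\uparrow K/2$, this region shrinks to the single point $a=K/2$, $\rho=K/\sqrt2$.

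\subsection{Stable and Robust Recovery Around Separated Jumps}

For noisy data with $\|y-Ax\|_2\le\eta$, consider
\begin{equation}\label{eq:tveta}\tag{TV$_\eta$}
\min_{v\in\R^n}\TV(v)\quad\text{subject to}\quad\|Av-y\|_2\le\eta .
\end{equation}
As in \cite{GMS}, call a set $S\subset\{1,\dots,n-1\}$ of size $s\ge1$ \emph{$\Delta$-separated} if consecutive elements of $S\cup\{0,n\}$ differ by at least $\Delta n/(s+1)$.

\begin{corollary}\label{cor:stable}
Let $S$ be $\Delta$-separated and of size $s$. Fix $x\in\R^n$ and $\eta\ge0$.
\begin{enumerate}[label=(\alph*)]
\item If $m\ge C\big(s\log(en/s)+s/\sqrt\Delta\big)$, then with probability at least $1-3e^{-m/32}$, every minimizer of \eqref{eq:tveta} satisfies
\[
\|\hat x-x\|\lesssim\min\Big\{\min_{\operatorname{supp}\nabla z\subset S}\|x-z\|,\ \frac{\|(\nabla x)_{S^c}\|_1}{m}\Big\}+\frac\eta{\sqrt m}.
\]
\item If $s\le m\le cn$ and $\tau>0$, there is a signal whose $s$ largest jumps lie in $S$, whose other jumps have total size at most $\tau$, and for which every minimizer of \eqref{eq:tv} has error at least $c\tau/m$, with probability at least $1-e^{-m/2}$.
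\end{enumerate}
\end{corollary}

The first bound in (a) places no constraint on the variation of the surrogate $z$. This removes the additional term of \cite[Thm.~2.12]{GMS}. In the Euclidean norm, the second bound equals $(\sqrt n/m)\|(\nabla x)_{S^c}\|_1$, and (b) shows that this factor is optimal.

\subsection{Limitations and Possible Refinements}

All statements concern a fixed signal and Gaussian measurements. The lower bounds and the limit law assume noiseless data. The two parts of Theorem~\ref{thm:all} use different indices $k$. If the profile decays very quickly, as in Example~\ref{ex}(2), they determine the number of measurements for a given accuracy, but not the order of the error at a given $m$. If $J(f)=0$, Theorem~\ref{thm:exact} only says that the error is $o(1/m)$. We also do not obtain a rate of convergence in \eqref{eq:law}.

\section{Conclusion and Outlook}\label{sec:conclusion}

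The signal dependence observed in \cite{GMS} extends from exact recovery to the whole relation between measurements and accuracy. Up to constants, two features govern it: the widths of the local extrema and the size of the tree that resolves the variation. For a fixed function of bounded variation, only the second feature is visible at order $1/m$, and the error then obeys the explicit law \eqref{eq:law}.

Two questions seem natural. Half of the squared error in \eqref{eq:law} is a bias, and it would be useful to have a parameter-free convex method that removes it. Moreover, inequality \eqref{eq:pyth} holds for any convex regularizer. It may therefore also lead to exact error laws for higher-order total variation.

\section{Proofs}\label{sec:proofs}

\subsection{Auxiliary Results}

For a function $h$ of bounded variation, let $W(h)=\int_0^1h\,dW$, defined pathwise by integration by parts. This Brownian motion is an auxiliary object, independent of $A$. Each row of $A$ acts on $\R^n$ like a copy of $W(\cdot)$. The \emph{mean width} of a set $\mathcal H$ is $w(\mathcal H)=\E\sup_{h\in\mathcal H}W(h)$. We use the two standard consequences of Gordon's min-max inequality and Gaussian concentration.

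\begin{proposition}[\cite{Gor85,Gor88}]
Let $T$ be a non-empty subset of $\{h\in\R^n:\|h\|=1\}$, and let $t\ge0$. Each of the following holds with probability at least $1-e^{-t^2/2}$:
\begin{align}
\inf_{h\in T}\|Ah\|_2&\ge\sqrt{m-1}-w(T)-t,\label{eq:escape}\\
\min_{\|q\|_2=1}\ \sup_{h\in T}\ q^{\mathsf T}Ah&\ge w(T)-\sqrt m-t.\label{eq:hit}
\end{align}
\end{proposition}

The second inequality produces feasible points from a calculation of two moments.

\begin{lemma}\label{lem:hit}
Let $\mathcal K\subset\R^n$ be convex, $x\in\R^n$, and $t\ge0$. Let $v$ be a measurable function of $W$ with finitely many values, all in $\mathcal K$. If
\[
\E W(v-x)\ge(\sqrt m+1+t)\,\big(\E\|v-x\|^2\big)^{1/2},
\]
then $Ax\in A\mathcal K$ with probability at least $1-e^{-t^2/2}$.
\end{lemma}

\begin{proof}
We may assume $x\notin\mathcal K$. Let $T$ be the set of values of $(v-x)/\|v-x\|$, and let $X=\max_{h\in T}W(h)$. The Gaussian Poincar\'e inequality gives $\E X^2\le w(T)^2+1$. Since $W(v-x)\le X\|v-x\|$, the Cauchy--Schwarz inequality yields $w(T)\ge\sqrt m+t$. On the event \eqref{eq:hit}, no hyperplane strictly separates $0$ from $AT$. Hence $\sum_ic_iA(v_i-x)=0$ for some values $v_i$ of $v$ and some $c_i\ge0$ that are not all zero. Normalize the $c_i$ to sum to one.
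\end{proof}

A first application is a quotient property in the spirit of \cite{Woj}.

\begin{lemma}\label{lem:quotient}
Let $d\in\R^n$ and $C_0=102$. With probability at least $1-e^{-m/2}$, there is $h\in\R^n$ with $Ah=Ad$ and $\TV(h)\le C_0m\|d\|$.
\end{lemma}

\begin{proof}
Put $q=36m$. If $n\le q$, take $h=d$, because $\TV(d)\le2n\|d\|$. Otherwise, divide the pixels into $q$ consecutive blocks $B$ with $|B|\ge1/(2q)$, and let
\[
v=\|d\|\sum_B\operatorname{sign}\big(W(\one_B)\big)\,(q|B|)^{-1/2}\,\one_B .
\]
Then $\TV(v)\le2\sqrt2\,q\|d\|\le C_0m\|d\|$. Moreover, $\E W(v-d)=\sqrt{2q/\pi}\,\|d\|$ and $\E\|v-d\|^2=2\|d\|^2$. Since $\sqrt{q/\pi}\ge3\sqrt m$, Lemma~\ref{lem:hit} applies with $t=\sqrt m$.
\end{proof}

For upper bounds on mean widths, we approximate $W$ by a path of low energy. Such estimates are known for taut strings \cite{LS}. We give a short proof by Haar functions, which are also the main tool of \cite{GMS}.

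\begin{lemma}\label{lem:string}
Let $\mathcal P$ be a finite family of disjoint intervals in $(0,1]$, and let $\lambda_I>0$ for $I\in\mathcal P$. There is a random variable $G\ge0$ with $\E G^2\le\sum_I(1+5|I|/\lambda_I^2)$ such that
\[
W(h)\le G\|h\|+\sum_{I\in\mathcal P}\lambda_I\,|Dh|(I^\circ)
\]
for all step functions $h$ that vanish outside these intervals. In particular, if the total length of the intervals is $\mu$, the set of such $h$ with $\|h\|\le r$ and $\sum_I|Dh|(I^\circ)\le V$ has mean width at most
\begin{equation}\label{eq:bvwidth}
r\sqrt{\#\mathcal P}+3\mu^{1/4}\sqrt{rV}.
\end{equation}
\end{lemma}

\begin{proof}
Fix $I$. Call a subinterval $H$ rough if $W$ deviates from its chord on $H$ by more than $\lambda_I$. This has probability at most $2e^{-2\lambda_I^2/|H|}$. Starting from $I$, bisect intervals as long as they are rough. The process stops by uniform continuity. Let $P$ be the linear interpolant of $W$ on the resulting partition.

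By Parseval's identity, $\|P'\|_I^2$ equals $W(\one_I)^2/|I|$ plus the sum of $W(\psi_H)^2$ over the bisected intervals $H$, where $\psi_H$ is the normalized Haar function of $H$. The Cauchy--Schwarz inequality gives
\[
\E\|P'\|_I^2\le1+\sqrt6\sum_{j\ge0}2^je^{-2^j\lambda_I^2/|I|}\le1+5|I|/\lambda_I^2 .
\]
The function $W-P$ is bounded by $\lambda_I$ and vanishes at both ends of $I$. Integration by parts therefore gives $\int_Ih\,dW\le\int_IhP'\,dt+\lambda_I|Dh|(I^\circ)$. Sum over $I$ and put $G^2=\sum_I\|P'\|_I^2$. For \eqref{eq:bvwidth}, optimize over a common value of the $\lambda_I$.
\end{proof}

Call $u\colon[0,1]\to[-1,1]$ a \emph{dual function} if it is continuous, affine on each pixel, and zero at $0$ and $1$. For all $v\in\R^n$,
\[
-\langle u',v\rangle=\int u\,dDv\le\TV(v).
\]
The subgradients of $\TV$ at $z$ are exactly the functions $-u'$, where $u$ is a dual function that equals $\sigma_i$ at the $i$-th jump of $z$. Linear interpolation of these values minimizes $\|u'\|$. Thus \emph{$\kappa(z)$ is the smallest norm of a subgradient at $z$}. In particular, $\{\kappa\le k\}$ is closed, and the minimum in \eqref{eq:profile} is attained.

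\begin{lemma}\label{lem:rof}
Let $0<b<b_0$, and let $z$ minimize $\TV$ over $\|z-x\|\le b$. Then $\|x-z\|=b$, and there is $L>0$ with $L\ge\kappa(z)$ such that:
\begin{enumerate}[label=(\roman*)]
\item $\TV(v)\ge\TV(z)+L\,(b-\|v-x\|)$ for all $v$;
\item $\|v-x\|^2\ge b^2+\|v-z\|^2$ whenever $\TV(v)\le\TV(z)$, so that $z$ is unique;
\item $\TV(x)=\TV(z)+\TV(x-z)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The signal $z$ is not constant, so $0$ is not a subgradient at $z$. The optimality conditions show that the constraint is active and that there is a subgradient $-u'=L(x-z)/b$ with $L=\|u'\|>0$. The subgradient inequality gives (i). It also gives $\langle x-z,v-z\rangle\le0$ when $\TV(v)\le\TV(z)$, which is (ii).

The $j$-th jump of $x-z$ is a positive multiple of $2u(\frac jn)-u(\frac{j-1}n)-u(\frac{j+1}n)$. If $(\nabla z)_j\ne0$, then $u(\frac jn)=\operatorname{sign}(\nabla z)_j$. Since $|u|\le1$, the jumps of $z$ and $x-z$ never have opposite signs. This is (iii).
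\end{proof}

Finally, if $\nu$ is a positive measure of mass $\tau$ and $\gamma>0$, then the number of dyadic intervals with $\sqrt{|I|}\,\nu(I)\ge\gamma$ is at most
\begin{equation}\label{eq:count}
\sum_{j\ge0}\min\{2^j,\,2^{-j/2}\tau/\gamma\}\lesssim(\tau/\gamma)^{2/3}.
\end{equation}
In particular, $\sqrt k\,\gamma_k(z)\lesssim\TV(z)/k$.

\subsection{Proof of Theorem~\ref{thm:all}}

\subsubsection*{Step 1: A Local Mean-Width Bound}

Fix $z\in\R^n$ and a dual function $u$ with $\|u'\|\le k$. For $v\in\R^n$, define the positive measure $\beta_v=|Dv|-u\,Dv$. Its total mass is $\beta(v):=\TV(v)+\langle u',v\rangle$.

\begin{lemma}\label{lem:width}
For $r>0$ and $M\ge0$, any non-empty set $\mathcal H\subset\{h\in\R^n:\|h\|\le r,\ \beta(z+h)\le M\}$ satisfies
\[
w(\mathcal H)\lesssim r\sqrt k+k\,\gamma_k(z)+\sqrt{rM}.
\]
\end{lemma}

\begin{proof}
Let $\gamma=\gamma_k(z)$, and let $\mathcal T$ consist of the intervals in $\mathcal D$ of weight larger than $\gamma$. Then $\#\mathcal T<k$, and $\mathcal T$ is closed under taking parents. Call a dyadic interval \emph{active} if it, or an adjacent dyadic interval of the same length, belongs to $\mathcal T$. Starting from $(0,1]$, bisect intervals as long as they are active. This gives a partition $\mathcal P$ into at most $3k$ inactive cells.

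We claim that the intervals $2I$, $I\in\mathcal P$, have bounded overlap. Suppose that $I,H\in\mathcal P$ satisfy $|H|\le|I|/16$ and $2I\cap2H\neq\emptyset$. The parent $\tilde H$ of $H$ is active, so $3\tilde H$ contains an element of $\mathcal T$. Since $3\tilde H$ meets $2I$ and has length $6|H|<|I|/2$, this element lies in $3I$. Its ancestor of length $|I|$ then makes $I$ active, a contradiction. Hence the cells with $2I$ containing a given point have at most four different lengths, which proves the claim.

A cell shorter than $1/n$ contains at most one grid point. We cut it there, so that every $h\in\R^n$ is constant on the resulting parts. Every other cell $I$ satisfies $|Dz|(3I)\le3\gamma|I|^{-1/2}$, because it is inactive. For such a cell, let $\chi$ equal $1$ on $I$, vanish outside $2I$, and be linear in between. Then $\|\chi'\|\le2|I|^{-1/2}$. For $v=z+h$, integration by parts gives
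\[
|Dv|(I)\le\int\chi\,d\beta_v+\int\chi u\,dDz-\langle(\chi u)',h\rangle .
\]
Together with $|Dh|\le|Dv|+|Dz|$, this yields
\begin{equation}\label{eq:local}
|Dh|(I)\le\beta_v(2I)+\|u'\|_{2I}\|h\|_{2I}+|I|^{-1/2}\big(6\gamma+2\|h\|_{2I}\big).
\end{equation}
Apply Lemma~\ref{lem:string} with $\lambda_I=\min\{\lambda,|I|^{1/2}\}$. Then $\E G^2\lesssim k+\lambda^{-2}$. By \eqref{eq:local}, bounded overlap, and the Cauchy--Schwarz inequality, every $h\in\mathcal H$ satisfies
\[
\sum_I\lambda_I|Dh|(I^\circ)\lesssim\lambda(M+kr)+k\gamma+r\sqrt k .
\]
The choice $\lambda^2=r/(M+kr)$ completes the proof.
\end{proof}

\subsubsection*{Step 2: The Upper Bound}

Part (a) follows from the next result. Take $\eta=0$, let $z$ attain the minimum in \eqref{eq:profile}, and let $-u'$ be a subgradient at $z$ of norm $\kappa(z)$, so that $\beta(z)=0$.

\begin{proposition}\label{prop:upper}
Let $z$, $u$, and $k$ be as in Step~1, and let $m\ge Ck$. Fix $x\in\R^n$ and $\eta\ge0$. With probability at least $1-3e^{-m/32}$, every minimizer of \eqref{eq:tveta} satisfies
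\[
\|\hat x-x\|\lesssim\eps:=\|x-z\|+\sqrt k\,\gamma_k(z)+\frac{\beta(z)}m+\frac\eta{\sqrt m}.
\]
\end{proposition}

\begin{proof}
Outside an event of probability $2e^{-m/2}$, we have $\|A(x-z)\|_2\le2\sqrt m\,\|x-z\|$, and Lemma~\ref{lem:quotient} with $d=x-z$ supplies a feasible point with variation at most $\TV(z)+C_0m\eps$. Then $\hat h=\hat x-z$ satisfies $\|A\hat h\|_2\le2\sqrt m\,\eps$ and belongs to the convex set
\[
\mathcal K=\{h:\TV(z+h)\le\TV(z)+C_0m\eps\}\ni0 .
\]
Let $r>0$. Every $h\in\mathcal K$ with $\|h\|=r$ has $\beta(z+h)\le(C_0+1)m\eps+kr$. By Lemma~\ref{lem:width}, the corresponding unit vectors $h/r$, if there are any, form a set of mean width
\[
\lesssim\sqrt k\,(1+\eps/r)+\sqrt{m\eps/r}.
\]
This width is at most $\sqrt m/4$ if $m\ge Ck$ and $r\ge C\eps$ with $C$ large enough. By \eqref{eq:escape} with $t=\sqrt m/4$, all these $h$ satisfy $\|Ah\|_2\ge\sqrt m\,\|h\|/4$, outside an event of probability $e^{-m/32}$. By convexity, this extends to all $h\in\mathcal K$ with $\|h\|\ge r$. Hence $\|\hat h\|\le\max\{r,8\eps\}$. Take $r=C\eps$, or let $r\downarrow0$ if $\eps=0$.
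\end{proof}

\subsubsection*{Step 3: Moving Jumps Along the Tree}

\begin{lemma}\label{lem:move}
Let $k\ge2$ and $\gamma=\gamma_k(z)>0$. There is a function $h$ of $W$ with finitely many values in $\R^n$ such that
\[
\TV(z+h)\le\TV(z),\qquad\|h\|\lesssim\sqrt k\,\gamma,\qquad\E W(h)\gtrsim k\gamma .
\]
\end{lemma}

\begin{proof}
Choose a family $\mathcal F\subset\mathcal D\setminus\{(0,1]\}$ of $k-1$ intervals of weight at least $\gamma$. Its minimal elements are disjoint. On each minimal element $H$, the positive or the negative part of $Dz$ has mass at least $\frac12\gamma|H|^{-1/2}$. Denote this part, with its sign, by $\pi_H$.

Assign to every $I\in\mathcal F$ a minimal element $H\subset I$, and let $\nu_I$ be the positive multiple of $\pi_H$ with total variation $\frac18\gamma|I|^{-1/2}$. Since $\sum_{I\supset H}|I|^{-1/2}\le4|H|^{-1/2}$, the multiples belonging to one $H$ sum to at most one. Subtracting any collection of the $\nu_I$ from $Dz$ therefore lowers the total variation by the sum of their masses.

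Translate $\nu_I$ by $\ell_I=\lfloor n|I|\rfloor/n\in[|I|/2,|I|]$, to the right if $I\subset(0,\frac12]$ and to the left otherwise. The resulting change of $z$ is, respectively,
\[
h_I=-\int\one_{(t,t+\ell_I]}\,d\nu_I(t)\qquad\text{or}\qquad h_I=\int\one_{(t-\ell_I,t]}\,d\nu_I(t).
\]
The translates restore at most the variation that was removed. So $\TV(z+h)\le\TV(z)$ for every sum $h$ of distinct functions $h_I$.

Each $h_I$ has constant sign, has $L^1$-norm $\frac18\gamma|I|^{-1/2}\ell_I$, and is supported in an interval of length $2|I|$ inside $3I$. Hence $\|h_I\|\ge\gamma/24$ and $|h_I|\le\gamma|I|^{-1/2}\one_{3I}$. A point lies in $3I$ for at most three dyadic intervals $I$ of each length. Summing a geometric series, we get
\[
\Big(\sum_{I\in\mathcal F}|h_I|\Big)^2\lesssim\gamma^2\sum_{I\in\mathcal F}|I|^{-1}\one_{3I},
\]
and the integral of the right-hand side is at most $3k\gamma^2$. Now let $h$ be the sum of those $h_I$ for which $W(h_I)>0$. Then $\E W(h)=\sum_I\|h_I\|/\sqrt{2\pi}\gtrsim k\gamma$.
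\end{proof}

\subsubsection*{Step 4: The Lower Bound}

Assume that $k\ge Cm$ and $e_k(x)>0$. Put $b=e_k(x)/2$. Constant signals are admissible in \eqref{eq:profile}, so $b<b_0$. Let $z=z_b$, and let $L$ be as in Lemma~\ref{lem:rof}.

\emph{Case 1: $\kappa(z)>k$.} For large $C$, we have $L\ge2C_0m$. By Lemma~\ref{lem:quotient}, $\TV(\hat x)\le\TV(z)+C_0mb$ with probability at least $1-e^{-m/2}$. Lemma~\ref{lem:rof}(i) then gives $\|\hat x-x\|\ge b/2$.

\emph{Case 2: $\kappa(z)\le k$.} Now $z$ is admissible in \eqref{eq:profile}, so $\sqrt k\,\gamma_k(z)\ge b$. With $h$ from Lemma~\ref{lem:move}, the signal $v=z+h$ satisfies $\|v-x\|\lesssim\sqrt k\,\gamma_k(z)$ and $\E W(v-x)\gtrsim k\gamma_k(z)$. For large $C$, Lemma~\ref{lem:hit} applies with $t=\sqrt m$ and $\mathcal K=\{\TV\le\TV(z)\}$. Thus $\TV(\hat x)\le\TV(z)$ with probability at least $1-e^{-m/2}$, and Lemma~\ref{lem:rof}(ii) gives $\|\hat x-x\|\ge b$.

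This proves (b). Only points of the denoising path were used as competitors, so the argument also applies to the restricted infimum. That infimum is at least $e_k(x)$, so (a) holds for it as well. \qed

\subsection{Proof of Theorem~\ref{thm:exact}}

Write $J=J(f)$ and $K=16(\zeta J)^{3/2}=\sqrt2\,\mathcal E(f)$. We use the known identities \cite{Gro11,Jan}
\begin{equation}\label{eq:chernoff}
\phi(q):=\E\max_{t\in\R}(W_t-qt^2)=3\zeta q^{-1/3}\quad(q>0),\qquad\E W_Z=4\zeta .
\end{equation}
Indeed, Brownian scaling gives $\phi(q)=q^{-1/3}\phi(1)$. Inserting $t=Z$ gives $\phi(q)\ge\phi(1)-(q-1)\zeta$, with equality at $q=1$. Hence $\phi'(1)=-\zeta$, and both identities follow.

\subsubsection*{Step 1: Reduction to Ramps}

If $J>0$, fix $b\in(0,K/2)$. If $J=0$, put $b=0$. Let $z=z_{b/m}$, which is defined for large $m$. Since $(\nabla x)_j=Df([\frac jn,\frac{j+1}n))$, we have $\TV(z)\le\TV(x)\le\TV(f)$. Both $x$ and $z$ converge to $f$ in $L^2$. Lower semicontinuity of the variation and Lemma~\ref{lem:rof}(iii) imply
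\begin{equation}\label{eq:close}
\TV(x-z)=\TV(x)-\TV(z)\longrightarrow0 .
\end{equation}

Let $\delta\in(0,1)$. Choose a compact null set that carries all but $\delta/2$ of $|D^sf|$, and a nowhere vanishing step function $\alpha$ with $\|f'-\alpha\|_{L^1}\le\delta/2$. Next choose finitely many disjoint closed intervals $Q\subset(0,1)$, of total length at least $1-\delta$, that avoid the null set and the jumps of $\alpha$. If $\alpha_Q$ is the value of $\alpha$ on $Q$, then
\[
\delta_Q:=|Df-\alpha_Q\,dt|(Q)\quad\text{satisfies}\quad\sum_Q\delta_Q\le\delta .
\]
By H\"older's inequality, $J_\delta:=\sum_Q|Q||\alpha_Q|^{2/3}\to J$ as $\delta\to0$. Below, we always let $m\to\infty$ first and $\delta\to0$ afterwards.

Let $Q_n$ be the union of the pixels contained in $Q$. By \eqref{eq:close},
\begin{equation}\label{eq:ramp}
\sum_{j/n\in Q_n^\circ}\big|(\nabla z)_j-\alpha_Q/n\big|\le\delta_Q+o(1).
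\end{equation}

\subsubsection*{Step 2: The Sharp Mean-Width Bound}

\begin{lemma}\label{lem:sharp}
For $a>0$, let $\mathcal H_a=\{h\in\R^n:\TV(z+h)\le\TV(z),\ \|h\|\le a/m\}$. Then
\[
\limsup_{m\to\infty}\sqrt m\,w(\mathcal H_a)\le\sqrt{Ka}.
\]
\end{lemma}

\begin{proof}
We describe the argument on intervals with $\alpha_Q>0$. On the others, all signs are reversed.

\emph{(a) Almost monotone signals.} Every sequence $v\in z+\mathcal H_a$ converges to $f$ in $L^2$ and has $\TV(v)\le\TV(f)$. It therefore converges strictly in $BV$, so $Dv\to Df$ and $|Dv|\to|Df|$ weakly-$*$ \cite[Ch.~3]{AFP}. The negative parts converge weakly-$*$ as well. Since $Q$ is compact, $(Dv)^-(Q)\le\delta_Q+o(1)$. This bound is uniform over $z+\mathcal H_a$, because the sequence was arbitrary.

Let $h\in\mathcal H_a$. On $Q_n$, define the ramp $\varrho_i=\alpha_Qi/n$ and put $g=h+\varrho$. By \eqref{eq:ramp}, the negative variation of $g$ inside $Q_n$ is at most $2\delta_Q+o(1)$.

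\emph{(b) Isotonic projection.} Let $\bar g$ be the Euclidean projection of $g$ onto the non-decreasing vectors on $Q_n$. Put $h_1=\bar g-\varrho$ and $h_2=g-\bar g$ on each $Q_n$, and set both to zero elsewhere. Let $h_0=h-h_1-h_2$, which vanishes on all $Q_n$. Since $\varrho$ is non-decreasing, all three functions have norm at most $a/m$.

On each constant block of $\bar g$, we have $g\ge\bar g$ at the first pixel and $g\le\bar g$ at the last one. Otherwise, changing that entry of $\bar g$ would improve the fit. So $h_2$ has non-negative jumps between blocks, and it has the same jumps as $g$ within blocks. Its negative variation inside $Q_n$ is thus at most that of $g$. Its positive variation is no larger than its negative variation, because its last entry is at most its first. Therefore $\sum_Q|Dh_2|(Q_n^\circ)\le4\delta+o(1)$.

The function $h_0$ agrees with $h$ on a bounded number of intervals of total length at most $\delta+o(1)$, and $\TV(h)\le2\TV(f)$. By \eqref{eq:bvwidth}, the parts $h_0$ and $h_2$ together contribute at most
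\begin{equation}\label{eq:rest}
C_f\,\delta^{1/4}\sqrt{a/m}+o(m^{-1/2})
\end{equation}
to the mean width.

\emph{(c) The monotone part.} Replace $h_1$ by $\tilde h(t)=\bar g(t)-\alpha_Qt$ on each $Q_n$. The difference is a fixed function of size $O(1/n)$. So the mean width is unchanged, and $\|\tilde h\|\le(a+o(1))/m$. Also $\|h\|_\infty\le\|h\|+\TV(h)$. Thus $\bar g$ and $\alpha_Qt$ take values in an interval $[-R_0,R_0]$ that does not depend on $m$.

We now pass to inverse functions, as in isotonic estimation \cite{Gro85}. Write $Q_n=(t_-,t_+]$. For a level $\ell$, define points $\tau_\ell,t_\ell\in[t_-,t_+]$ by $\{\bar g>\ell\}=(\tau_\ell,t_+]$ and $\{\alpha_Qt>\ell\}=(t_\ell,t_+]$. Let $d_\ell$ be the distance from $\ell$ to $[\alpha_Qt_-,\alpha_Qt_+]$. Pointwise, $\tilde h(t)^2$ is twice the integral of $|\ell-\alpha_Qt|$ over the levels between $\alpha_Qt$ and $\bar g(t)$. Fubini's theorem gives
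\[
\int_{Q_n}\tilde h\,dW=\int_{-R_0}^{R_0}(W_{t_\ell}-W_{\tau_\ell})\,d\ell,\qquad
\|\tilde h\|_{Q_n}^2=\int_{-R_0}^{R_0}\big(\alpha_Q(\tau_\ell-t_\ell)^2+2d_\ell|\tau_\ell-t_\ell|\big)\,d\ell .
\]
Fix $\vartheta>0$ and put $\theta=\vartheta m^{3/2}$. The points $t_\ell$ are deterministic. Maximizing over $\tau_\ell$ separately at each level, we obtain
\[
\E\sup_{\tilde h}\Big[\int_{Q_n}\tilde h\,dW-\theta\|\tilde h\|_{Q_n}^2\Big]
\le\int_{-R_0}^{R_0}\E\max_{t\in\R}\big(W_t-\theta\alpha_Qt^2-2\theta d_\ell|t|\big)\,d\ell .
\]
By \eqref{eq:chernoff}, the integrand is at most $3\zeta(\theta\alpha_Q)^{-1/3}$. If $d_\ell>0$, it is also at most $1/(2\theta d_\ell)$, because $\E\max_{t\ge0}(W_t-qt)=1/(2q)$. By dominated convergence, the levels with $d_\ell>0$ contribute $o(\theta^{-1/3})$. The other levels have measure at most $\alpha_Q|Q|$, and they contribute at most $3\zeta|Q|\alpha_Q^{2/3}\theta^{-1/3}$.

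Sum over $Q$, add the bound on $\theta\|\tilde h\|^2$ and the term \eqref{eq:rest}, and let $\delta\to0$. This gives
\[
\limsup_{m\to\infty}\sqrt m\,w(\mathcal H_a)\le\vartheta a^2+3\zeta J\vartheta^{-1/3}.
\]
The infimum over $\vartheta>0$ is $4\sqrt a\,(\zeta J)^{3/4}=\sqrt{Ka}$.
\end{proof}

\subsubsection*{Step 3: Construction of a Feasible Point}

\begin{lemma}\label{lem:feasible}
With probability tending to one, every minimizer satisfies $\TV(\hat x)\le\TV(z)$.
\end{lemma}

\begin{proof}
This is trivial if $J=0$, since then $z=x$. Let $J>0$. Put $a=K/2$ and define $\vartheta$ by $\zeta J\vartheta^{-4/3}=a^2$. Then $4\zeta J\vartheta^{-1/3}=\sqrt{Ka}$. Set
\[
\theta=\vartheta m^{3/2},\qquad\omega_Q=(\theta|\alpha_Q|)^{-2/3},\qquad\sigma_Q=\operatorname{sign}\alpha_Q .
\]
The length $\omega_Q$ is a fixed multiple of $1/m$, so $n\omega_Q\to\infty$. By \eqref{eq:close}, we can let $R\to\infty$ so slowly that $R/m\to0$ and $R^2\TV(x-z)\to0$.

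\emph{(a) Moving the jumps.} For each $Q$, consider the indices $j$ whose window $U_j=[\frac jn-R\omega_Q,\frac jn+R\omega_Q]$ lies in $Q_n$. Let $\xi_j$ be the almost surely unique maximizer of
\[
\sigma_Q\,(W_{j/n}-W_{j/n+\xi})-\theta|\alpha_Q|\xi^2\qquad\text{over }\xi\in\tfrac1n\mathbb Z,\ |\xi|\le R\omega_Q .
\]
Let $\mu_j=\min\{|\alpha_Q|/n,\ \max\{\sigma_Q(\nabla z)_j,0\}\}$, and define
\[
h=\sum_Q\sigma_Q\sum_j\mu_j\big(\one_{(j/n+\xi_j,\,1]}-\one_{(j/n,\,1]}\big).
\]
Adding $h$ moves a part of size $\mu_j$ of the $j$-th jump of $z$ by $\xi_j$. Hence $\TV(z+h)\le\TV(z)$. Moreover, $h$ takes finitely many values.

By Brownian scaling, the pair $\big(\xi_j/\omega_Q,\ \sigma_Q(W_{j/n}-W_{j/n+\xi_j})/\sqrt{\omega_Q}\big)$ has the law of $(Z',W_{Z'})$. Here $Z'$ maximizes $W_t-t^2$ over the multiples of $1/(n\omega_Q)$ in $[-R,R]$. As $m\to\infty$, we have $Z'\to Z$ almost surely. Furthermore, $|Z'|$ is bounded by $T^*=\sup\{|t|:W_t\ge t^2\}$, which has all moments, and $0\le W_{Z'}\le\max_t(W_t-t^2)+(T^*)^2$. Symmetry, dominated convergence, and \eqref{eq:chernoff} give, uniformly in $j$,
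\begin{equation}\label{eq:moments}
\E\xi_j=0,\qquad\E\xi_j^2=(\zeta+o(1))\,\omega_Q^2,\qquad\E\,\sigma_Q(W_{j/n}-W_{j/n+\xi_j})=(4\zeta+o(1))\sqrt{\omega_Q}.
\end{equation}

\emph{(b) The first moment.} By \eqref{eq:ramp}, the masses belonging to $Q$ sum to at least $|\alpha_Q||Q|-\min\{\delta_Q,|\alpha_Q||Q|\}-o(1)$. Also
\[
\sum_Q|\alpha_Q|^{-1/3}\min\{\delta_Q,|\alpha_Q||Q|\}\le\sum_Q\delta_Q^{2/3}|Q|^{1/3}\le\delta^{2/3}.
\]
With \eqref{eq:moments}, this yields
\begin{equation}\label{eq:first}
\liminf_{m\to\infty}\sqrt m\;\E W(h)\ge4\zeta\vartheta^{-1/3}(J_\delta-\delta^{2/3}).
\end{equation}

\emph{(c) The second moment.} Let $N_i^+$ and $N_i^-$ count the moves that cross pixel $i\subset Q_n$ to the right and to the left. They contribute opposite signs, so $|h_i|\le(|\alpha_Q|/n)\max\{N_i^+,N_i^-\}$.

The moves crossing pixel $i$ to the right start at distinct indices $j<i$. Since the first $N$ odd numbers sum to $N^2$, we have $(N_i^+)^2\le\sum(2(i-j)-1)$, where the sum runs over these $j$. Summing over $i$, each rightward move contributes exactly $(n\xi_j)^2$. The same holds for leftward moves. Therefore $\|h\|_{Q_n}^2\le(\alpha_Q^2/n)\sum_j\xi_j^2$, and \eqref{eq:moments} gives
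\begin{equation}\label{eq:second}
\limsup_{m\to\infty}m^2\,\E\|h\|^2\le\zeta\vartheta^{-4/3}J_\delta .
\end{equation}

\emph{(d) Orthogonality to the bias.} The function $\E(\one_{(j/n+\xi_j,1]}-\one_{(j/n,1]})$ is bounded by $1$, is supported in $U_j$, and has integral $-\E\xi_j=0$. Its inner product with $x-z$ is thus at most $|U_j|\,|D(x-z)|(U_j)$ in absolute value. A point of $Q_n$ lies in $O(nR\omega_Q)$ windows, and $\mu_j\le|\alpha_Q|/n$. Hence
\begin{equation}\label{eq:cross}
|\langle x-z,\E h\rangle|=O\big(R^2m^{-2}\TV(x-z)\big)=o(m^{-2}).
\end{equation}

As $\delta\to0$, the right-hand sides of \eqref{eq:first} and \eqref{eq:second} tend to $\sqrt{Ka}$ and $a^2$. Since $b<a$, we have $Ka=2a^2>a^2+b^2$. Fix $\delta$ small enough. Then \eqref{eq:first}--\eqref{eq:cross} provide $\eps_0>0$ such that $v=z+h$ satisfies
\[
\E W(v-x)\ge(1+\eps_0)\sqrt m\,\big(\E\|v-x\|^2\big)^{1/2}
\]
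for all large $m$. Apply Lemma~\ref{lem:hit} with $\mathcal K=\{\TV\le\TV(z)\}$ and $t=\eps_0\sqrt m-1$.
\end{proof}

\subsubsection*{Step 4: Conclusion}

For a minimizer $\hat x$, put $\rho=m\|\hat x-x\|$ and $a=m\|\hat x-z\|$. The following statements hold for all minimizers at once, with probability tending to one.

Lemmas~\ref{lem:feasible} and~\ref{lem:rof}(ii) give $\rho^2\ge a^2+b^2$; for $b=0$ this is trivial. Next, apply Proposition~\ref{prop:upper} with the surrogate $x$ itself, $u=0$, and $k=\lfloor m/C\rfloor$. Together with \eqref{eq:count}, it shows that $a\le\rho\le C_f$.

Now fix $a_0,\rho_0>0$ with $\rho_0^2>Ka_0$. Let $T$ be the set of unit vectors $(v-x)/\|v-x\|$ with $v\in z+\mathcal H_{a_0}$ and $\|v-x\|\ge\rho_0/m$. Since $0\in\mathcal H_{a_0}$, the supremum of $W$ over $\mathcal H_{a_0}$ is non-negative. If $T$ is non-empty, Lemma~\ref{lem:sharp} therefore gives
\[
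w(T)\le\frac m{\rho_0}\Big(w(\mathcal H_{a_0})+\E|W(z-x)|\Big)\le\Big(\frac{\sqrt{Ka_0}}{\rho_0}+o(1)\Big)\sqrt m .
\]
By \eqref{eq:escape}, the kernel of $A$ misses $T$. So no minimizer has both $a\le a_0$ and $\rho\ge\rho_0$.

For $\eps>0$, the compact set $\{(a,\rho)\in[0,C_f]^2:\rho^2\ge Ka+\eps\}$ is covered by finitely many open quadrants $\{a<a_0,\ \rho>\rho_0\}$ of this kind. We conclude that
\begin{equation}\label{eq:squeeze}
a^2+b^2\le\rho^2\le Ka+\eps .
\end{equation}
If $J=0$, then $K=0$, and \eqref{eq:squeeze} proves \eqref{eq:law}. If $J>0$, then \eqref{eq:squeeze} implies $(a-K/2)^2\le K^2/4-b^2+\eps$. We may choose $b$ arbitrarily close to $K/2$ and $\eps$ arbitrarily small. Hence $\rho^2\to K^2/2=\mathcal E(f)^2$ in probability.

Finally, $z^*=z_{K/(2m)}$ satisfies $\TV(z^*)\le\TV(z)$, so Lemma~\ref{lem:rof}(ii) gives $m^2\|z^*-z\|^2\le K^2/4-b^2$. It follows that $m\|\hat x-z^*\|\to K/2=\mathcal E(f)/\sqrt2$ in probability. \qed

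\subsection{Proof of Corollary~\ref{cor:stable}}

(a) Put $k=\lfloor m/C\rfloor$, with $C$ from Proposition~\ref{prop:upper}. The number of intervals in $\mathcal D$ that meet $S/n$ is at most $\sum_{0\le j\le\log_2n}\min\{2^j,s\}\lesssim s\log(en/s)$. The linear interpolant $u$ of any values in $\{-1,0,1\}$ on $S/n$, with $u(0)=u(1)=0$, has $\|u'\|\le2(s+1)/\sqrt\Delta$. If the constant in the corollary is large enough, both quantities are at most $k/2$.

If $\operatorname{supp}\nabla z\subset S$, then $\gamma_k(z)=0$, and interpolating the signs of $\nabla z$ on $S$ gives $\beta(z)=0$. This yields the first bound. For the second one, take $z=x$, interpolate the signs of $\nabla x$ on $S$, and write $\tau=\|(\nabla x)_{S^c}\|_1$. Then $\beta(x)\le2\tau$. If $\gamma_k(x)>0$, at least $k/2$ intervals of weight at least $\gamma_k(x)$ avoid $S/n$, so \eqref{eq:count} gives $\sqrt k\,\gamma_k(x)\lesssim\tau/k$. Apply Proposition~\ref{prop:upper} to the better of the two choices.

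(b) Every signal $x$ lies within distance $e_k(x)$ of a step function with at most $2k$ pieces. Indeed, let $z$ attain the minimum in \eqref{eq:profile}, and bisect dyadic intervals in $\mathcal D$ as long as their weight exceeds $\gamma_k(z)$. This produces at most $k$ cells. On each cell, $z$ either has at most two pieces or lies within distance $\gamma_k(z)$ of a constant.

Now let $x$ be the sum of the ramp $(\tau i/n)_i$ and a signal with positive jumps exactly on $S$. Put $k=\lceil Cm\rceil$ and $q=2k+s$. Then the discrete ramp lies within distance $e_k(x)$ of a step function with at most $q$ pieces. A linear function of slope $\tau$ has distance at least $\tau/(\sqrt{12}\,q)$ from all such step functions, and one such linear function has distance $\tau/(\sqrt{12}\,n)$ from the discrete ramp. Hence
\[
e_k(x)\ge\frac\tau{\sqrt{12}}\Big(\frac1q-\frac1n\Big)\gtrsim\frac\tau m
\]
for $s\le m\le cn$. Theorem~\ref{thm:all}(b) completes the proof. \qed

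\end{document}
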